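# Hard Thresholding Algorithms for Joint Sparse Recovery Are Rank Aware

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blanchard, Cermak, Hanle, and Jing extended five greedy algorithms (SIHT, SNIHT, SHTP, SNHTP, SCoSaMP) to multiple measurement vectors. Their guarantees do not depend on the number $l$ of vectors, yet their experiments suggested that the algorithms exploit rank. We prove that they do. For Gaussian matrices under proportional growth, and symmetrically distributed rows with any distribution of norms having a second moment, the restricted isometry guarantees of all five algorithms hold on average with the entropy term divided by $l$. Hence $m\ge Ck(1+l^{-1}\log(n/k))$ measurements suffice, and no decoder with comparable noise stability needs fewer, up to a constant. With step size $m/(m-k)$, SHTP recovers exactly from $(1+\varepsilon)k$ measurements and approaches the oracle least squares error once $l\ge C_\varepsilon\log(en/k)$. The proof shows that hard thresholding is continuous along typical trajectories. Concentration and symmetry then force every iterate to have nearly equal singular values.**

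***Index Terms*—Compressed sensing, greedy algorithms, multiple measurement vectors, rank awareness, average case analysis, phase transitions**

## I. Introduction

### A. Rank Awareness in Joint Sparse Recovery

In the multiple measurement vector (MMV) problem, a matrix $X\in\mathbb R^{n\times l}$ with $k$ nonzero rows is to be recovered from $Y=AX+E$, where $A\in\mathbb R^{m\times n}$ is known. For Gaussian $A$, analyses based on the restricted isometry property (RIP) require $m$ of order $k\log(n/k)$, whatever the value of $l$. *Rank aware* algorithms [2] work with the column space of the residual, and for generic $X$ their logarithmic term is divided by the rank [3].

The five algorithms studied by Blanchard, Cermak, Hanle, and Jing [1] select indices by row norms alone. Nevertheless, those tested against a rank aware algorithm outperformed it. The authors raised the question of whether the algorithms are implicitly rank aware. They also noted that no average case theory existed, the obstacle being that thresholding is not Lipschitz. This article addresses both problems.

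### B. Prior Art and Contributions

Gains from rank are known for subspace methods [2]–[6]. Average case gains are known for one-step thresholding, simultaneous orthogonal matching pursuit, and convex relaxation [7], [8]. Those analyses show that no wrong index is selected. The algorithms of [1] keep $k$ indices from the start, so when row norms vary widely they pass through many wrong supports that depend on $A$. For $l=1$, Cartis and Thompson [9] handled this by an average case analysis of fixed points, with convergence still supplied by the RIP.

The order $k+(k/l)\log(n/k)$ is familiar from block sparsity with a dense $ml\times nl$ matrix [10]. It fails for the RIP in the MMV setting, because of matrices of rank one. The limit $m=k$ is approached as $l\to\infty$ by message passing with James–Stein shrinkage [11], which Dey and Donoho [12] adapted to the MMV problem. That threshold contains a term of order $n/l$, while the threshold they report for convex relaxation stays above $2k-k^2/n$.

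The contributions are:

- an average case guarantee for all five algorithms, with $\log(n/k)$ divided by $l$ (Section II-C);
- a proof that SHTP approaches both $m=k$ and the oracle error with $l$ of order $\log(n/k)$, where [12] needs order $n/k$ to approach $m=k$ (Section III-A);
- a matching lower bound for all stable decoders (Section III-B);
- a continuity theorem for hard thresholding trajectories (Appendix A).

We use the iteration inequalities of Foucart [13], [14] and the Gaussian conditioning technique of [15], [16]. The new point is that the algorithms only encounter matrices with nearly equal singular values, and on these $A$ is a much better isometry than its RIP constants indicate.

### C. Organization

Section II gives the model, the algorithms, and the guarantees. Section III treats phase transitions and optimality. The proofs are in Appendix A.

## II. Recovery Guarantees

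### A. Notation

All matrices are real. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. As in [1], $Z_{(S)}$ is $Z$ with its rows outside $S$ set to zero, $Z_{(i)}$ is its $i$th row, and $A_S$ is a column submatrix. The projection onto the orthogonal complement of the range of $A_S$ is $P_S^\perp$.

Limits are taken under proportional growth: $m/n\to\delta\in(0,1)$ and $k/m\to\rho\in(0,1)$, with $l$ fixed. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 1** (Balanced Ensemble). *A law on $\mathbb R^l$ is* balanced *if it has a finite second moment and is invariant under permutations and sign changes of the coordinates. Throughout, the following are independent:*

- *the entries of $A$, with law $\mathcal N(0,1/m)$;*
- *the rows of $X$ in its support $T$, $|T|=k$, with a fixed balanced law having no mass at $0$;*
- *the rows of $E$, with a fixed balanced law, possibly concentrated at $0$.*

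This includes the $\pm1$ and Gaussian ensembles of [1]. Each row may also be multiplied by an independent positive scale with any square integrable law, so the dynamic range is unrestricted.

### B. Greedy MMV Algorithms

Let $\mathrm{DS}(Z,s)$ index the $s$ rows of $Z$ of largest norm, with ties broken in favor of longer columns of $A$. Let $\mathrm{LS}(S)$ minimize $\|Y-AZ\|$ over $Z$ supported in $S$. Put
$$X^0=0,\qquad R^j=Y-AX^j,\qquad G^j=A^*R^j,\qquad T^0=\mathrm{DS}(G^0,k).$$

**Algorithm 1** (SIHT / SNIHT).
$$V^j=X^{j-1}+\omega^jG^{j-1},\qquad T^j=\mathrm{DS}(V^j,k),\qquad X^j=V^j_{(T^j)}.$$

**Algorithm 2** (SHTP / SNHTP). The same, except that $X^j=\mathrm{LS}(T^j)$.

**Algorithm 3** (SCoSaMP).
$$Q^j=T^{j-1}\cup \mathrm{DS}(G^{j-1},2k),\quad U^j=\mathrm{LS}(Q^j),\quad T^j=\mathrm{DS}(U^j,k),\quad X^j=U^j_{(T^j)}.$$

SIHT and SHTP use a fixed step $\omega^j=\omega>0$. The normalized variants use
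$$\omega^j=\|G^{j-1}_{(T^{j-1})}\|^2\big/\|AG^{j-1}_{(T^{j-1})}\|^2 .$$
When this quotient is $0/0$ we retain the previous step. With exact projections, that happens in SNHTP for every $j\ge2$.

### C. Sufficient Rank Aware Conditions

For $s\in\{1,3,4\}$ with $s\rho<1$, define
$$\gamma_s=\sqrt{s\rho}+\sqrt{\frac{2s\rho}{l}\log\frac{e}{s\delta\rho}}.\tag{1}$$
For $l=1$, this is the classical bound on the deviation from one of the singular values of all $m\times sk$ submatrices of $A$. The first term accounts for a single submatrix and the second for the number of submatrices.

| alg | $\varphi$ | Condition | $\mu$ |
|---|---|---|---|
| SIHT | $\max_\pm\lvert 1-\omega(1\pm\gamma_3)^2\rvert$ | $2\varphi<1$ | $2\varphi$ |
| SNIHT | $4\gamma_3/(1-\gamma_1)^2$ | $2\varphi<1$ | $2\varphi$ |
| SHTP | $\max_\pm\lvert 1-\omega(1\pm\gamma_3)^2\rvert$ | $\sqrt3\varphi<1$ | $\sqrt{2\varphi^2/(1-\varphi^2)}$ |
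| SNHTP | $4\gamma_3/(1-\gamma_1)^2$ | $\sqrt3\varphi<1$ | $\sqrt{2\varphi^2/(1-\varphi^2)}$ |
| SCoSaMP | $2\gamma_4+\gamma_4^2$ | $\varphi<0.478$ | $\sqrt{2\varphi^2(1+3\varphi^2)/(1-\varphi^2)}$ |

TABLE I. Sufficient conditions and convergence factors. Each condition also includes $\gamma_3<1$, and each implies $\mu<1$.

**Theorem 1** (Rank Aware Approximation). *If an algorithm satisfies its condition in Table I, then for every balanced ensemble and every fixed $j$,*
$$\|X^j-X\|\le\mu^j\|X\|+\frac{13}{1-\mu}\|E\|+o_P(\sqrt n).\tag{2}$$

Since $\|X\|$ has order $\sqrt n$, the last term is a vanishing relative error. With $\omega=1$, all five conditions hold if $\gamma_4\le0.1$. They therefore hold when
$$m\ \ge\ Ck\Big(1+\frac1l\log\frac nk\Big)\tag{3}$$
for an absolute constant $C$.

**Corollary 1** (Exact Recovery). *Let $E=0$. Under its condition in Table I, each of SIHT, SNIHT, SHTP, and SNHTP w.h.p. converges geometrically to $X$ and has $T^j=T$ for all sufficiently large $j$.*

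For SCoSaMP, (2) gives any prescribed relative accuracy after boundedly many iterations. We do not prove its exact convergence at fixed $n$.

The gain comes from rank, and one orthonormalization makes it available however the columns are mixed.

**Corollary 2** (Dependence on Rank). *Let $E=0$ and $X=X_0\Xi$, where $X_0$ is a balanced signal with $r$ columns and $\Xi$ is any $r\times l$ matrix of rank $r$. Run an algorithm of Corollary 1 on an orthonormal basis of the range of $Y$. If its condition holds with $r$ in place of $l$, it identifies $T$ w.h.p.*

## III. Algorithm Comparison

### A. Weak Phase Transitions

The constants in Table I are conservative. For SHTP a finer argument reaches every $\rho<1$. The benchmark is the oracle estimator $\mathrm{LS}(T)$, whose error is $\sqrt{\rho/(1-\rho)}\,\|E\|+o_P(\sqrt n)$.

**Theorem 2** (The Oracle Limit). *Let $\delta,\rho\in(0,1)$.*

*(i) Let $\omega=1/(1-\rho)$ and $0<\varepsilon\le1$. There is an absolute constant $C$ such that, if*
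$$l\ge \frac{C\rho}{\varepsilon^4(1-\rho)^7}\log\frac{e}{\delta\rho},$$
*then for every balanced ensemble and every fixed $j\ge2$, SHTP satisfies*
$$\|X^j-X\|\le2^{1-j}\|X\|+\Big(\sqrt{\tfrac{\rho}{1-\rho}}+\varepsilon\Big)\|E\|+o_P(\sqrt n).$$
*If $E=0$, it w.h.p. recovers $X$ exactly in finitely many iterations.*

*(ii) Let $E=0$ and $\sqrt\rho<\omega(1-\rho)\le1$. For every balanced ensemble, SHTP recovers $X$ w.h.p. if $l\ge C(\rho,\omega)\log(e/\delta)$. For $\omega=1$ this covers all $\rho<(3-\sqrt5)/2$.*

*(iii) For the noiseless $\pm1$ and Gaussian ensembles, SNHTP, and SHTP with any fixed $\omega>0$, recover $X$ w.h.p. for every sufficiently large $l$.*

In particular, for the ensembles tested in [1], the weak phase transitions of SHTP and SNHTP tend to one at every $\delta$ as $l\to\infty$.

### B. Comparison to Rank Aware Algorithms

The next bound applies to every decoder, including those that use subspace information or exhaustive search. It is a standard Fano argument; compare [17].

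**Proposition 1.** *Let $T$ be uniformly random, let $X$ come from the $\pm1$ ensemble, and let $E$ have independent $\mathcal N(0,\rho/(100\xi^2))$ entries. If a decoder achieves $\|\hat X-X\|\le\xi\|E\|+o_P(\sqrt n)$, then*
$$m\ge(1-o(1))\,\frac{k\log(n/(4k))}{l\,\log(1+100\xi^2)}.$$

Together with $m\ge k$, this shows that (3) has the optimal order for stable recovery. Explicit use of rank can improve on the five algorithms by at most a constant factor in this setting.

## IV. Conclusion

The five greedy algorithms are rank aware on average, at the optimal rate for stable recovery, and SHTP approaches oracle performance with logarithmically many vectors. The reason is that selection by row norms respects the symmetry among the columns, so the error remains spread over all $l$ directions. The results are asymptotic and use the symmetry of both signal and noise. They do not locate the weak phase transitions exactly for a fixed small $l$.

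## Appendix A: Proofs of Recovery Guarantees

We use standard Gaussian concentration, the bounded differences inequality, and tail bounds for Gaussian singular values [14], [18]. Unless specified otherwise, constants may depend on all fixed parameters, including the iteration number, but not on $n$. Write $\Delta^j=X^j-X$.

### A. Technical Lemmas

If $s/m$ has a limit below one, there are $c_0,C_0>0$ such that w.h.p.
$$\|A\|_2\le C_0,\qquad \sigma_{\min}(A_S)\ge c_0\quad\text{for all }|S|\le s$$
(see [19]). Call this event $\mathcal A$, taking $s=3k$ for SCoSaMP and $s=k$ otherwise. On $\mathcal A$, normalized steps lie in $[C_0^{-2},c_0^{-2}]$.

**Lemma 1.** *If $S=\mathrm{DS}(Z,s)$ and $Z_0$ is supported in $S_0$ with $|S_0|\le s$, then*
$$\|(Z_0)_{(S^c)}\|\le\sqrt2\,\|(Z-Z_0)_{(S\triangle S_0)}\|.\tag{4}$$
*On $\mathcal A$, every projection and iteration of the algorithms satisfies*
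$$\|\mathrm{LS}(S)-X\|\le C_1(\|X_{(S^c)}\|+\|E\|),\qquad\|\Delta^j\|\le C_1(\|\Delta^{j-1}\|+\|E\|),\tag{5}$$
*where $C_1\ge1$ depends only on $\delta,\rho,\omega$.*

*Proof:* We have $\|Z_{(S_0\setminus S)}\|\le\|Z_{(S\setminus S_0)}\|=\|(Z-Z_0)_{(S\setminus S_0)}\|$. The triangle inequality gives (4).

On $S$, the least squares error is $A_S^\dagger(AX_{(S^c)}+E)$, which gives the first bound in (5). For Algorithms 1 and 2, the second follows from (4) and
$$V^j-X=(I-\omega^jA^*A)\Delta^{j-1}+\omega^jA^*E.\tag{6}$$
For Algorithm 3, use $\|X_{((Q^j)^c)}\|\le\|\Delta^{j-1}\|$ and $\|\Delta^j\|\le2\|U^j-X\|$. ∎

**Lemma 2.** *Consider at most $\exp((t^2/2-c)m)$ sets of $m\times n$ matrices, each containing $A$ with probability at least $1/2$, where $t,c>0$ are fixed. W.h.p. every one of them contains a matrix $A'$ with $\|A-A'\|\le t$.*

*Proof:* By Gaussian isoperimetry, the distance from $A$ to one such set is at least $t$ with probability at most $e^{-mt^2/2}$. Take a union bound. ∎

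An *instance* is a triple $\mathcal I=(A,X,E)$ with $X$ supported in $T$. Set
$$d(\mathcal I,\mathcal I')=\|A-A'\|_2+n^{-1/2}(\|X-X'\|+\|E-E'\|).$$

**Definition 2** (Regularity). *A matrix $Z=Z(\mathcal I)$ with $l$ columns is* stable *if there are sets $\mathcal G_n$ of probability tending to one such that, whenever $\mathcal I_n\in\mathcal G_n$ and $d(\mathcal I_n,\mathcal I_n')\to0$,*
$$\|Z(\mathcal I_n)\|=O(\sqrt n),\qquad\|Z(\mathcal I_n)-Z(\mathcal I_n')\|=o(\sqrt n).$$
*For a scalar, the bounds are $O(1)$ and $o(1)$. For an index set, we require $|S(\mathcal I_n)\triangle S(\mathcal I'_n)|=o(n)$.*

*A stable object is* regular *if it almost surely has two symmetries. First, replacing $(X,E)$ by $(XO,EO)$, for a signed permutation matrix $O$, replaces a matrix $Z$ by $ZO$ and leaves a scalar or set unchanged. Second, the object commutes with relabelings of $\{1,\dots,n\}$ that preserve $T$.*

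By a diagonal argument, countably many properties that each hold w.h.p. can be assumed to hold on $\mathcal G_n$, each for all large $n$. We use this without further comment.

**Lemma 3** (Isotropy). *A stable scalar differs from a deterministic sequence by $o_P(1)$. If $Z$ is regular, then*
$$Z^*Z=l^{-1}\|Z\|^2I+o_P(n),\qquad\text{so}\qquad\|Z\|_2=l^{-1/2}\|Z\|+o_P(\sqrt n).\tag{7}$$
*If $Z$ also has $n$ rows, then for every $\varepsilon>0$ there is $\alpha>0$ such that w.h.p.*
$$\|Z_{(B)}\|\le2\varepsilon\sqrt n\quad\text{for all }|B|\le\alpha n.\tag{8}$$

*Proof:* Let $d_0(\mathcal I,\mathcal I')$ be $\|A-A'\|$ plus $1/n$ times the number of rows in which $(X,E)$ and $(X',E')$ differ. Let $\mathcal B$ have probability at least $1/3$. The function $f=d_0(\cdot,\mathcal B)$ is $m^{-1/2}$-Lipschitz in the standardized entries of $A$, and changes by at most $1/n$ when a row of $X$ or $E$ is replaced. Apply Gaussian concentration given $(X,E)$, and bounded differences to $\mathbb E[f\mid X,E]$. Since $f$ vanishes on $\mathcal B$, this gives
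$$\mathbb P\{d_0(\mathcal I,\mathcal B)\ge t\}\le Ce^{-ct^2n}.\tag{9}$$

By the law of large numbers, we may assume that on $\mathcal G_n$ any $o(n)$ rows of $X$ or $E$ have total norm $o(\sqrt n)$. For pairs in $\mathcal G_n$, therefore, $d_0\to0$ implies $d\to0$.

Given a stable scalar, apply (9) to the two subsets of $\mathcal G_n$ on which it is at most, and at least, its median. W.h.p. the instance is within $o(1)$ of both. This proves the first assertion.

It follows that $Z^*Z/n=\Gamma_n+o_P(1)$ with $\Gamma_n$ deterministic. Since $Z$ and $ZO$ have the same law, $O^*\Gamma_nO-\Gamma_n\to0$ for every signed permutation $O$. The average of $O^*\Gamma_nO$ over this finite group is $l^{-1}\operatorname{tr}(\Gamma_n)I$. This proves (7).

For (8), choose $t>0$ such that, for large $n$, instances in $\mathcal G_n$ at $d_0$-distance less than $t$ have values of $Z$ within $\varepsilon\sqrt n$. The rows of $Z$ are exchangeable within $T$ and within $T^c$. Thus for a fixed $B$ with $|B|\le\alpha n$,
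$$\mathbb E\big[\|Z_{(B)}\|^2\,\mathbf 1\{\|Z\|\le C\sqrt n\}\big]\le C'\alpha n.$$
For small $\alpha$, the set $\mathcal B_B=\mathcal G_n\cap\{\|Z_{(B)}\|\le\varepsilon\sqrt n\}$ has probability at least $1/3$, and there are at most $e^{ct^2n/2}$ choices of $B$. By (9), w.h.p. the instance is within $t$ of every $\mathcal B_B$. This gives (8). ∎

Say that $Z$ has *no ties on $S$* if for every $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., no interval of length $\eta$ contains $\|Z_{(i)}\|$ for more than $\varepsilon n$ indices $i\in S$.

**Lemma 4** (Closure). *The objects $X,E,T$ are regular. Regularity is preserved by:*

*(i) sums, multiplication by regular scalars or by $A,A^*$, and Boolean operations on sets;*

*(ii) restriction $(Z,S)\mapsto Z_{(S)}$;*

*(iii) $S\mapsto\mathrm{LS}(S)$, for sets of the sizes covered by $\mathcal A$;*

*(iv) $Z\mapsto S=\mathrm{DS}(Z,s)$, provided $Z$ has no ties on $S$.*

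*Proof:* The symmetries and (i) are immediate. Let primes denote values at the nearby instance. Part (ii) follows from (8) and
$$\|Z_{(S)}-Z'_{(S')}\|\le\|Z-Z'\|+\|Z_{(S\triangle S')}\|.$$

For (iii), iterate $Z\mapsto Z+(2C_0)^{-2}(A^*(Y-AZ))_{(S)}$ from zero. Each iterate is regular by (i) and (ii). At both instances, the $t$th iterate is within $Ce^{-ct}\sqrt n$ of the least squares solution. Let $n\to\infty$ and then $t\to\infty$.

For (iv), fix $\varepsilon$ and the corresponding $\eta$. Discard the $o(n)$ rows on which $Z$ and $Z'$ differ by more than $\eta/2$. Suppose $|S\setminus S'|=|S'\setminus S|>2\varepsilon n$, and put $a=\min_{i\in S}\|Z_{(i)}\|$. Any remaining $i\in S\setminus S'$ and $i'\in S'\setminus S$ satisfy
$$a\le\|Z_{(i)}\|\le\|Z'_{(i')}\|+\eta/2\le\|Z_{(i')}\|+\eta\le a+\eta.$$
This holds for more than $\varepsilon n$ indices $i$, a contradiction. ∎

**Lemma 5** (Rank Aware Isometry). *If $Z$ is regular and has at most $sk$ nonzero rows, then*
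$$\big|\,\|AZ\|-\|Z\|\,\big|\le\gamma_s\|Z\|+o_P(\sqrt n).\tag{10}$$
*Suppose further that $Z$ is supported in a regular set $Q$ with $|Q|\le sk$, that $\gamma_s<1$, and that a regular scalar $\omega$ satisfies $|1-\omega(1\pm\gamma_s)^2|\le\varphi+o_P(1)$ with $0<\varphi<1$. Then, for $M=I-\omega A^*A$,*
$$\|(MZ+\omega A^*E)_{(Q)}\|\le\varphi\|Z\|+2\|E\|+o_P(\sqrt n).\tag{11}$$

*Proof:* For each $S$ of size $sk$, consider the matrices $A'$ for which all singular values of $A'_S$ are within $\sqrt{s\rho}+o(1)$ of one. The binary entropy of $x\in(0,1)$ is strictly less than $x\log(e/x)$. Lemma 2 therefore applies to this family with $t^2=2s\rho\log(e/(s\delta\rho))$. Choose $S$ containing the support of $Z$, and the corresponding $A'$. By (7),
$$\|(A-A')Z\|\le\|A-A'\|\,\|Z\|_2\le t\,l^{-1/2}\|Z\|+o_P(\sqrt n).$$
This proves (10).

Consequently $|\langle MW,W\rangle|\le\varphi\|W\|^2+o_P(n)$ for each regular $W$ supported in $Q$. Apply this to $W=\varphi Z\pm Z_1$, where $Z_1=(MZ)_{(Q)}$. Polarization gives
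$$4\varphi\|Z_1\|^2=4\varphi\langle MZ,Z_1\rangle\le2\varphi(\varphi^2\|Z\|^2+\|Z_1\|^2)+o_P(n),$$
so $\|Z_1\|\le\varphi\|Z\|+o_P(\sqrt n)$.

For $Z_2=(A^*E)_{(Q)}$ we have $\|Z_2\|^2=\langle E,AZ_2\rangle$, so (10) gives $\|Z_2\|\le(1+\gamma_s)\|E\|+o_P(\sqrt n)$. Finally, $0<\omega(1+\gamma_s)\le2$ w.h.p. ∎

To exclude ties, we need probabilities small enough for a union bound over entire support histories. A statement with an adjustable constant holds *overwhelmingly* if, for every $K$, the constant can be chosen so that the probability of failure on $\mathcal A$ is at most $e^{-Kn}$ for large $n$.

Call a matrix with at most $n$ rows *diffuse* if it can be represented as
$$Z=Z_0+Pgv^*.$$
Here $P$ is an orthogonal projection of bounded corank, $g$ is a standard Gaussian vector independent of $(Z_0,P,v)$, and $\|v\|\ge\kappa>0$ overwhelmingly.

**Lemma 6.** *Let $Z$ be diffuse, and fix $\varepsilon,b>0$. The following hold overwhelmingly, with adjustable constant $\eta>0$.*

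*(i) No interval of length $\eta$ in $[0,b]$ contains the norms of more than $\varepsilon n$ rows of $Z$.*

*(ii) $\|P'(Z_1+Z_{(S)})\|_2\ge\eta\sqrt n$. Here $S$ is fixed with $|S|\ge\varepsilon n$, $P'$ is an orthogonal projection of bounded corank, and $g$ is independent of $(Z_0,P,v,Z_1,P')$.*

*Proof:* Condition on everything except $g$. By splitting off an independent Gaussian summand, we may assume $\|v\|=\kappa$.

For (i), the vector $(I-P)g$ lies in a space of bounded dimension. Except with probability $e^{-cn^2}$, it is within $1/n$ of a fixed net of size $n^{O(1)}$. Replacing it by a given net point makes the rows independent, of the form $z_i+g_iv^*$. The squared norm of such a row is a quadratic in $g_i$ with leading coefficient $\kappa^2$. Its norm therefore falls in a given interval of length $4\eta$ in $[0,b+1]$ with probability at most $C\sqrt\eta$. A union bound over net points, intervals, and sets of rows gives failure probability at most
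$$n^{O(1)}\eta^{-1}2^n(C\sqrt\eta)^{\varepsilon n}+e^{-cn^2}.$$

For (ii), multiply by $v/\kappa$ and project onto $\operatorname{range}P\cap\operatorname{range}P'\cap\mathbb R^S$. The result is a translate of $\kappa$ times a standard Gaussian vector of dimension at least $\varepsilon n/2$. For small $\eta$, its norm is below $\eta\sqrt n$ with probability at most $(C\eta)^{\varepsilon n/2}$. ∎

The cutoff $b$ is harmless when $\|Z\|=O(\sqrt n)$, since only $O(n/b^2)$ rows exceed it.

### B. Algorithm Specific Theorems

**Theorem 3** (Regularity of Trajectories). *Fix an algorithm and $j$, with $3\rho<1$ for SCoSaMP. Every subsequence of problem sizes has a further subsequence along which $X^j$ is stable and one of the following holds:*

*(a) all matrices, sets, and steps formed in the first $j$ iterations are regular;*

*(b) $\|\Delta^j\|+\|E\|=o_P(\sqrt n)$.*

*If $\gamma_1<1$, each normalized step is within $o_P(1)$ of $[(1+\gamma_1)^{-2},(1-\gamma_1)^{-2}]$.*

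*Proof:* In Steps 1–3, condition on $X,E$ with $c\sqrt n\le\|X\|\le C\sqrt n$ and $\|E\|\le C\sqrt n$.

We use Gaussian conditioning [15], [16]. Let $H$ have independent $\mathcal N(0,1/m)$ entries. Suppose that $H$ has been revealed on a subspace $\mathcal U$, and $H^*$ on a subspace $\mathcal V$, through boundedly many adaptively chosen products with vectors. Conditionally, $H$ is a known matrix plus $P_{\mathcal V}^\perp\tilde HP_{\mathcal U}^\perp$, where $\tilde H$ is an independent copy. For a known $W$, isolating the top singular direction of $P_{\mathcal U}^\perp W$ gives
$$HW=Z_0+P^\perp_{\mathcal V}gv^*,\qquad\|v\|=m^{-1/2}\|P^\perp_{\mathcal U}W\|_2,\tag{12}$$
with $g$ independent of $Z_0$ and of everything revealed. The same holds for $H^*$.

*Step 1: Algorithm 1.* Prescribe the supports and steps in advance, and consider the resulting linear recursion. Reveal $A\Delta^0,A^*R^0,A\Delta^1,\dots$ in order. Let $\mathcal U_i$ be spanned by the columns of $\Delta^0,\dots,\Delta^{i-1}$, and $\mathcal V_i$ by those of $R^0,\dots,R^{i-1}$.

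We claim that $\|P^\perp_{\mathcal U_i}\Delta^i\|_2\ge\kappa\sqrt n$ overwhelmingly. This holds for $i=0$. If it holds for $i$, then $R^i=E-A\Delta^i$ is diffuse by (12). Lemma 6(ii) gives $\|P^\perp_{\mathcal V_i}R^i\|_2\ge\kappa'\sqrt n$ overwhelmingly. By (12) again, $G^i$ and $V^{i+1}$ are diffuse. Lemma 6(ii), applied to $\Delta^{i+1}=V^{i+1}_{(T^{i+1})}-X$, continues the induction.

Apply Lemma 6(i) with a union bound over the at most $2^{nj}$ support sequences and a grid of steps of mesh $1/n$. On $\mathcal A$, rounding the steps changes the prescribed recursion by $O(n^{-1/2})$ in norm. Hence the actual $G^i$ and $V^{i+1}$ have no ties. This also treats $G^0$ for the other algorithms.

*Step 2: projections.* Fix $\kappa>0$. Prescribe a set $S$ of a size used by the algorithm, with
$$w_S^2:=\|X_{(S^c)}\|^2+\|E\|^2\ge\kappa^2n.$$
The matrix $W=AX_{(S^c)}+E$ is independent of $A_S$. If $\|X_{(S^c)}\|$ is below a sufficiently small multiple of $\kappa\sqrt n$, then $\|W\|\ge\kappa\sqrt n/2$ on $\mathcal A$. Otherwise $W$ is diffuse. In both cases $\|W\|_2\ge\kappa'\sqrt n$ overwhelmingly.

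For a fixed unit vector $u$, the variable $\|P_S^\perp u\|^2$ has a beta distribution, and is at most $\eta^2$ with probability at most $C^m\eta^{m-|S|}$. Thus, overwhelmingly,
$$\|P_S^\perp W\|_2\ge\kappa''\sqrt n.\tag{13}$$

On $S$, the matrix $U=\mathrm{LS}(S)$ equals $X+A_S^\dagger W$. Condition on $W$, of norm $O(\sqrt n)$, and restrict to the event that the singular values of $A_S$ lie in $[c_0,C_0]$. By rotation invariance, we may replace $W$ by $H(H^*H)^{-1/2}W_0$, where $W_0=(W^*W)^{1/2}$ and $H$ is an independent $m\times l$ Gaussian matrix with entries of variance $1/m$.

The matrix $A_S^\dagger HW_0$ is diffuse. Indeed, $A_S^\dagger g$ has covariance at least $C_0^{-2}I$, and so contains an independent isotropic Gaussian summand. Moreover, $H^*H$ is independent of $H(H^*H)^{-1/2}$ and equals $I+o(1)$ with probability at least $1/2$. On that event, omitting the factor $(H^*H)^{-1/2}$ changes $U$ by $o(\sqrt n)$. The probability of a tie for $U$ with parameters $(\varepsilon,\eta)$ is therefore at most twice that for a diffuse matrix with parameters $(\varepsilon/2,3\eta)$. So $U$ overwhelmingly has no ties on $S$.

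Prescribe also $T'\subseteq S$ with $|T'|=k$, and put $F=S\setminus T'$. The residual
$$R=Y-AU_{(T')}=P_S^\perp W+AU_{(F)}$$
depends on $A_{S^c}$ only through $AX_{(S^c)}$. By (12) and (13), $G=A^*R$ is diffuse on $S^c$. For Algorithm 2 we have $F=\emptyset$, and the next matrix $V$ equals $U$ on $S$ and $\omega G$ off $S$. It therefore overwhelmingly has no ties.

*Step 3: the remaining rows for Algorithm 3.* Now $|F|\ge k$. Let $U_F$ be the submatrix of $U$ with rows in $F$. Step 2, applied to the interval $[0,\eta]$, shows that $\|U_F\|_2\ge c\sqrt n$ overwhelmingly.

Write $A_{T'}=O\Sigma$, where $O$ has orthonormal columns, and put $H=O^*A_F$. The Gaussian matrix $H$ is independent of $(A_{T'},P_{T'}^\perp A_F,W)$. These determine $U_F$, because the least squares error on $F$ is $(P_{T'}^\perp A_F)^\dagger W$. The blocks of $G$ on $T'$ and $F$ are
$$\Sigma^*HU_F\qquad\text{and}\qquad A_F^*P_{T'}^\perp A_FU_F+H^*(HU_F).$$
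The first is diffuse since $\sigma_{\min}(\Sigma)\ge c_0$. The second is diffuse by (12), Lemma 6(ii), and (12) again.

A union bound makes Steps 2 and 3 valid simultaneously for all $S,T'$ with $w_S\ge\kappa\sqrt n$.

*Step 4: induction.* Follow the actual algorithm and apply Lemma 4 to each operation. For SNIHT, and for the first step of SNHTP, the absence of ties near zero gives $\|G^i_{(T^i)}\|\ge c\sqrt n$ w.h.p. The normalized step is then regular, and (10) places it in the stated interval. For Algorithm 1 this proves (a).

For Algorithms 2 and 3, at each projection onto a regular set $S$ the scalar $w_S/\sqrt n$ is stable. By Lemma 3, it converges in probability to a constant along a subsequence. If the constant is positive, Steps 2 and 3 exclude ties and the induction continues. If it is zero, (5) makes all later errors up to iteration $j$ of order $o(\sqrt n)$, both on suitable sets $\mathcal G_n$ and at nearby instances. This gives (b) and the stability of $X^j$. ∎

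The next result compares missed true rows with selected false rows, as the stable point condition of [9] does for $l=1$. Put
$$q=\frac{\rho}{1-\rho},\quad\theta=\omega^2(1-\rho)^2,\quad\lambda=\frac{1-\rho}2,\quad\tau=2\sqrt{\frac\rho l\log\frac e{\delta\rho}},\quad\zeta=\frac{12\tau}{\lambda^2}.$$

**Theorem 4** (SHTP for Every $\rho<1$). *Suppose $\theta\le1$ and $\zeta\le1$. Let $x_j=\|X_{(T\setminus T^j)}\|$ and $w_j^2=x_j^2+\|E\|^2$. For fixed $j\ge1$,*
$$x_{j+1}^2\le\mu_*w_j^2+o_P(n),\qquad\mu_*=\frac{(1-\theta)q+2\zeta\sqrt{2q}+2\zeta^2}{\theta},\tag{14}$$
$$\|\Delta^j\|\le\sqrt{x_j^2+qw_j^2}+\zeta w_j+o_P(\sqrt n).\tag{15}$$

*Proof:* In case (b) of Theorem 3, both bounds follow from (5). Assume case (a).

Condition on $X,E$, and first prescribe two sets $S,S^+$ of size $k$. Put $x=\|X_{(S^c)}\|$, $w^2=x^2+\|E\|^2$, and $\sigma^2=w^2/(m-k)$. For a Gaussian matrix $A'$ and data $A'X+E$, let $\Delta',R'$ be the error and residual after projection onto $S$, and let $V'=X+\Delta'+\omega A'^*R'$. We claim that, up to $o_P(n)$ and for any prescribed $B$,
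$$\|\Delta'\|^2=x^2+qw^2,\qquad\|R'\|^2\le w^2,\qquad\|V'_{(B)}\|^2=\sum_{i\in B}\theta_i\big(\|X_{(i)}\|^2+\sigma^2\big),\tag{16}$$
where $\theta_i=1$ on $S$ and $\theta_i=\theta$ elsewhere.

Indeed, $W=A'X_{(S^c)}+E$ has squared norm $w^2+o_P(n)$. For each column $u$ of $W$, the vector $(A'_S)^\dagger u$ is rotation invariant, with squared norm distributed as $\|u\|^2\chi_k^2/\chi^2_{m-k+1}$. This proves the first two relations, and the third on $S$.

Off $S$, condition on $A'_S$. Up to $o_P(\sqrt n)$, the matrix $V'$ there equals $\sqrt\theta\,\tilde A^*(\tilde AX_{(S^c)}+\tilde E)$. Here $\tilde A$ is Gaussian with $m-k$ rows and variance $1/(m-k)$, and $\tilde E$ is independent of it with $\|\tilde E\|^2=\|E\|^2+o_P(n)$. For columns $z,e$, conditioning on $\tilde Az$ gives
$$\tilde A^*(\tilde Az+e)=z+\Big(\frac{\|z\|^2+\|e\|^2}{m-k}\Big)^{1/2}g+o_P(\sqrt n),$$
with $g$ standard Gaussian. This proves (16), uniformly in the prescribed sets.

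Put $D=T\setminus S^+$, $F=S^+\setminus T$, and $\Omega=T\cup S\cup S^+$. With probability at least $1/2$, the matrix $A'$ satisfies (16) for $B=D,F$ with a fixed tolerance $o(n)$, together with
$$\sigma_{\min}(A'_S)\ge\lambda,\qquad\|A'_\Omega\|_2\le3.$$
Apply Lemma 2 to the $\binom nk^2$ pairs $(S,S^+)$. W.h.p. there is such an $A'$ for the actual pair $(T^j,T^{j+1})$, with $N=A-A'$ satisfying $\|N\|\le\tau\sqrt l$.

Write $\Delta=\Delta^j$, $R=R^j$, $V=V^{j+1}$, and suppress terms $o_P(\sqrt n)$. By (7),
$$\|N\Delta\|\le\tau\|\Delta\|,\qquad\|N^*R\|\le\tau\|R\|.$$
The definitions and the two normal equations give
$$R-R'=-N\Delta-A'(\Delta-\Delta'),\qquad (A'_S)^*(R-R')=-N_S^*R.$$
The difference $\Delta-\Delta'$ is supported in $S$. Decompose the first identity along the range of $A'_S$ and its complement. With $h=\|R\|/\lambda+\|\Delta\|$, we obtain
$$\|R-R'\|\le\tau h,\qquad\|\Delta-\Delta'\|\le\tau h/\lambda.$$
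By (16), $h\le2w/\lambda+2\tau h/\lambda$. Since $\tau\le\lambda/4$, this gives $h\le4w/\lambda$, and (15) follows. Since $\omega\le1/(2\lambda)$, we also have
$$\|(V-V')_{(\Omega)}\|\le\tau h/\lambda+\omega(\tau\|R\|+3\tau h)\le\zeta w.$$

Selection gives $\|V_{(D)}\|\le\|V_{(F)}\|$. With $p=|D|=|F|\le k$, (16) yields
$$\theta(x_{j+1}^2+p\sigma^2)\le(\sigma\sqrt p+\sqrt2\zeta w)^2+o_P(n).$$
Expanding and using $p\sigma^2\le qw^2+o(n)$ proves (14). ∎

**Theorem 5** (Local Convergence of SHTP). *Let $E=0$, and let $\omega$ range over a compact subset of $(0,\infty)$. There is $\alpha>0$, independent of $l$, such that w.h.p. the following holds for all $X$ supported in $T$ and all $j\ge1$. If $T^j$ and $T^{j+1}$ each miss at most $\alpha n$ indices of $T$, then $x_{j+1}\le x_j/2$.*

*Proof:* Prescribe two such sets $S,S^+$. Put $D=T\setminus S$, $B=T\triangle S^+$, and $V^\circ=X_{(S)}+\sqrt\theta X_{(D)}$. The matrix $(V-V^\circ)_{(B)}$ is a linear function of the rows of $X$ in $D$.

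On $B\cap S$, this function is given by at most $2\alpha n$ rows of $A_S^\dagger A_D$. On $B\setminus S$, it is given by a submatrix of
$$\omega\big(A_\Omega^*P_S^\perp A_\Omega-(1-\rho)I\big),\qquad\Omega=(B\cup D)\setminus S.$$
Condition on $A_S$, with $\sigma_{\min}(A_S)\ge c_0$. The first block is a matrix of norm at most $1/c_0$ times a Gaussian matrix with both dimensions at most $2\alpha n$. The second is a centered Wishart matrix, up to $o(1)$, with $m-k$ samples and dimension at most $3\alpha n$.

Given $\zeta_0>0$, both blocks have spectral norm at most $\zeta_0$ except with probability $e^{-cn}$, for some $c>0$ and all small $\alpha$. For small $\alpha$ there are at most $e^{cn/2}$ pairs $(S,S^+)$, so the bounds hold w.h.p. for all pairs. By (4), $\min(1,\sqrt\theta)\,x_{j+1}\le2\zeta_0x_j$. Choose $\zeta_0$ small. ∎

### C. Proof of Main Results

*Proof of Theorem 1:* It suffices to prove, along a further subsequence of any subsequence,
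$$\|\Delta^j\|\le\mu\|\Delta^{j-1}\|+13\|E\|+o_P(\sqrt n).\tag{17}$$
This is trivial in case (b) of Theorem 3. In case (a), (11) applies with the value of $\varphi$ in Table I. We take $s=3$ for Algorithms 1 and 2, and $s=4$, $\omega=1$ for Algorithm 3. For normalized steps, the interval in Theorem 3 gives
$$|1-\omega^j(1\pm\gamma_3)^2|\le\frac{4\gamma_3}{(1-\gamma_1)^2}+o_P(1).$$
Put $e=2\|E\|$ and suppress terms $o_P(\sqrt n)$.

For Algorithm 1, $X^j$ is a best $k$-row sparse approximation of $V^j_{(T\cup T^j)}$. By (6) and (11), with $Q=T\cup T^{j-1}\cup T^j$,
$$\|\Delta^j\|\le2\|(V^j-X)_{(T\cup T^j)}\|\le2\varphi\|\Delta^{j-1}\|+2e.$$

For Algorithms 2 and 3, let $S=T^j$ or $S=Q^j$, respectively, and put $x=\|X_{(S^c)}\|$. Apply (4) to $(V^j,X)$ in the first case and to $(G^{j-1},-\Delta^{j-1})$ in the second. With (11), this gives
$$x\le\sqrt2(\varphi\|\Delta^{j-1}\|+e).$$
For $\Delta=\mathrm{LS}(S)-X$, the normal equations read $\Delta_{(S)}=(M\Delta+\omega A^*E)_{(S)}$. Hence $\|\Delta_{(S)}\|\le\varphi\|\Delta\|+e$. Solving $\|\Delta\|^2\le x^2+(\varphi\|\Delta\|+e)^2$ gives
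$$\|\Delta\|\le\frac{x}{\sqrt{1-\varphi^2}}+\frac e{1-\varphi}.$$
This proves (17) for Algorithm 2.

For Algorithm 3, pruning gives $\|\Delta^j\|^2\le x^2+4\|\Delta_{(S)}\|^2=\|\Delta\|^2+3\|\Delta_{(S)}\|^2$. Therefore
$$\|\Delta^j\|\le\sqrt{1+3\varphi^2}\,\|\Delta\|+\sqrt3e.$$
For $\varphi<0.478$, the resulting coefficient of $\|E\|$ is below $13$. ∎

Because the row law has no mass at zero, for every $\alpha>0$ there is $\beta>0$ such that w.h.p.
$$\|X_{(D)}\|>\beta\sqrt n\quad\text{for all }D\subseteq T\text{ with }|D|>\alpha n.\tag{18}$$

*Proof of Corollary 1:* Since $\gamma_1>\sqrt\rho$, Lemma 2 with small $t$ gives an $\alpha>0$ with the following property. W.h.p., for every $Q\supseteq T$ with $|Q\setminus T|\le2\alpha n$, the singular values of $A_Q$ are within $\gamma_1$ of one. Take $\beta$ from (18). By Theorem 1, there is a fixed $J\ge1$ with $\|\Delta^J\|\le\beta\sqrt n/C_1$ w.h.p.

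Suppose $\|\Delta^{j-1}\|\le\beta\sqrt n/C_1$. By (5) and (18), $T^{j-1}$ and $T^j$ each contain at most $\alpha n$ wrong indices. The singular value bound therefore applies to $Q=T\cup T^{j-1}\cup T^j$. Any newly computed normalized step lies in the interval of Theorem 3, and any retained step is within $o(1)$ of it.

As $\gamma_1<\gamma_3$, inequality (11) now holds for every $Z$ supported in $Q$, with no error term. The preceding proof gives $\|\Delta^j\|\le\mu\|\Delta^{j-1}\|$. Induction covers all $j>J$ on a single event. Once the error is below the smallest nonzero row norm, $T^j=T$. ∎

*Proof of Corollary 2:* For $Y_0=AX_0$ we have $Y_0^*Y_0/n\to cI$ in probability, with $c>0$. Up to a scalar and a right orthogonal factor, an orthonormal basis of the range of $Y$ is therefore $AX_0\Gamma$ with $\Gamma=I+o_P(1)$. Neither factor affects the selected supports.

The instance $(A,X_0\Gamma,0)$ is at distance $o_P(1)$ from $(A,X_0,0)$. By the stability assertion of Theorem 3, it also satisfies (2), and it satisfies (18) with $\beta/2$. The rest of the proof of Corollary 1 applies unchanged. ∎

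*Proof of Theorem 2:* For (i), $\theta=1$. A large enough $C$ gives $\zeta\le\varepsilon/2$ and $\mu_*\le\varepsilon^2(1-\rho)/32$. Iterating (14) from $x_1\le\|X\|$ gives
$$x_j\le\mu_*^{(j-1)/2}\|X\|+\sqrt{2\mu_*}\,\|E\|+o_P(\sqrt n).$$
By (15),
$$\|\Delta^j\|\le(\sqrt q+\zeta)\|E\|+2(1-\rho)^{-1/2}x_j+o_P(\sqrt n).$$
Combining the two proves the stated error bound.

For (ii), $\theta>\rho$ is equivalent to $(1-\theta)q<\theta$. Hence $\mu_*<1$ once $l\ge C(\rho,\omega)\log(e/\delta)$.

In either case, let $E=0$. Take $\alpha$ from Theorem 5 and $\beta$ from (18). By (14), w.h.p.
$$x_J\le\beta\sqrt n/C_1^2\tag{19}$$
for some fixed $J$. Then (5) and (18) show that Theorem 5 applies at iteration $J$, and by induction at every later one. Since $x_j$ has only finitely many possible values, it reaches zero.

For (iii), divide $X$ by $\sqrt l$. The probability that a row has norm at most $a$ is then at most $2a$ for every $l$. Thus $\alpha,\beta,C_1$ can be chosen independently of $l$, also for SNHTP, whose step lies in $[C_0^{-2},c_0^{-2}]$.

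The first support is $T^1=\mathrm{DS}(A^*AX,k)$. Repeat the comparison in Theorem 4 with $S=\emptyset$. Up to negligible terms,
$$\|(A'^*A'X)_{(B)}\|^2=\|X_{(B)}\|^2+|B|\,\|X\|^2/m,$$
$$\|(A^*AX-A'^*A'X)_{(\Omega)}\|\le\|N^*AX\|+3\|NX\|\le4\tau\|X\|.$$
The selection inequality gives $x_1^2\le(8\sqrt2\tau+32\tau^2)\|X\|^2+o_P(n)$. Since $\tau\to0$ as $l\to\infty$, (19) holds with $J=1$ for all large $l$. ∎

*Proof of Proposition 1:* We may assume $n>4k$. Let $\hat T=\mathrm{DS}(\hat X,k)$. By (4), w.h.p.
$$l\,|T\setminus\hat T|\le2\|\hat X-X\|^2\le kl/2.$$
A fixed set of size $k$ contains at least half of $T$ with probability at most $2^k(k/n)^{k/2}$. Fano's inequality therefore bounds the mutual information from below:
$$I(T;Y\mid A)\ge(1-o(1))\frac k2\log\frac n{4k}-\log2.$$
Each entry of $AX$ has variance $k/m$, so the Gaussian entropy bound gives
$$I(T;Y\mid A)\le I(X;Y\mid A)\le\frac{ml}2\log\big(1+100\xi^2+o(1)\big).$$
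Comparing the two proves the claim. ∎
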